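# Minimax Sample Complexity of Block-Sparse System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample trajectories are needed to recover the block-sparsity pattern of a linear time-invariant system. Existing guarantees grow at least linearly with $k_{\max}$, the number of nonzero elements in a row of the system matrices. We show that the correct dependence is a square root. For a fixed horizon, bounded conditioning, and a known or diagonal disturbance covariance, the minimax number of trajectories is of order $\ell/t_{\min}^2+\sqrt{k_{\max}\ell}/t_{\min}$. Here $\ell$ is logarithmic in the dimension and the inverse failure probability, and $t_{\min}$ separates zero from nonzero blocks. A closed-form estimator attains this bound without mutual incoherence and without any further dependence on the block sizes. For an arbitrary unknown disturbance covariance, we give a polynomial-time estimator that is still sublinear in the block size, and we prove that the square-root rate is then impossible.

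## I. Introduction

Models of large networked systems often have far more parameters than there are experiments available to estimate them. Without structural assumptions, least squares needs a number of samples proportional to the dimension [2]–[4]. In a network, however, each subsystem usually interacts with few others. The system matrices are then block-sparse, and a basic task is to find the nonzero blocks.

Fattahi and Sojoudi [1] studied this task with $d$ independent trajectories started at rest. Under a mutual incoherence condition, their $\ell_1/\ell_\infty$-regularized estimator finds the nonzero blocks with probability $1-\delta$ once
$$d\gtrsim k_{\max}\big(D\log(\bar n+\bar m)+D^2\log(1/\delta)\big).\tag{1}$$
Here $D$ is the largest number of entries in a block, $\bar n+\bar m$ is the number of block columns, and the conditioning and the gap are treated as constants. Results for one trajectory of a stable system appear in [5]–[7]; the bound in [7] is of order $k_{\max}^2$ times a logarithm. The best bound we know for the setting of [1] comes from applying group-sparse regression [8]–[10] to each row and thresholding. At fixed confidence, it is of order $k_{\max}+\bar k\log(n+m)$, where $\bar k$ is the number of nonzero blocks in a block row and $n+m$ is the dimension. All of these guarantees require at least as many samples as a row has unknowns.

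In this work, we show that far fewer suffice. With $\ell=\log((n+m)/\delta)$, we replace (1) by
$$d\gtrsim \frac{\ell}{t_{\min}^2}+\frac{\sqrt{k_{\max}\ell}}{t_{\min}}\tag{2}$$
and remove the incoherence condition. The element-wise error also loses its dependence on $D$. For a fixed horizon, no estimator can improve on (2), even for perfectly incoherent systems. Our estimator requires the disturbance covariance to be known or diagonal. Without such information, we show that the optimal exponent of the block size is $1-\alpha$, with $\alpha$ of order $1/\log(1/t_{\min})$ for small $t_{\min}$.

Several of our ideas come from the estimation of scalar functionals. Bilinear functionals in dimension $k$ can be estimated from about $\sqrt k$ samples by U-statistics or sample splitting [11]–[13]. Kong and Valiant [14] found the exponent $1-1/\log(1/\epsilon)$, with a lower bound, for estimating the noise variance of a dense regression with unknown design covariance. Our Theorems 3 and 4 are counterparts of their result for an unknown block support. Linear functionals in the proportional regime are studied in [15], and support recovery from few measurements of many random signals in [16]. We also use decoupling for masked covariances [17], a standard greedy descent argument [18], and information percolation [19], [20]. The observation behind (2) is that, for a system started at rest, the state matrix is a quadratic function of observable second moments. Hence no unknown covariance has to be inverted.

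**Notations:** The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the Euclidean or operator norm, the Frobenius norm, and the largest magnitude of an entry. The entrywise product is $\circ$, and $\kappa(M)$ is the condition number of $M$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $\delta\le1/2$.

## II. Problem Formulation

As in [1], we observe the states and inputs of $d$ independent trajectories, each of length $T\ge2$, of
$$x[t+1]=Ax[t]+Bu[t]+w[t],\qquad x[0]=0,$$
where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The vectors $u[t]\sim N(0,\Sigma_u)$ and $w[t]\sim N(0,\Sigma_w)$ are mutually independent. Let $\Gamma_t$ be the covariance of $x[t]$, so that $\Gamma_1\preceq\Gamma_2\preceq\cdots$. The vector $z[t]=(x[t],u[t])$ has covariance $\tilde\Sigma=\mathrm{diag}(\Gamma_{T-1},\Sigma_u)$ at time $T-1$.

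Known partitions of the states into $\bar n$ groups and of the inputs into $\bar m$ groups divide $\Theta=[A\ \ B]$ into blocks. Each block row has at most $\bar k$ nonzero blocks, which together occupy at most $k_{\max}$ columns. The set of nonzero blocks is the *block support*. The goal is to recover it exactly and to estimate $\Theta$ element-wise.

We call a system *perfectly incoherent* if, for every block row and every $t$, the coordinates of $z[t]$ that multiply its nonzero blocks are uncorrelated with the other coordinates of $z[t]$. This is the incoherence condition of [1] with its most favorable parameter, $\gamma=1$.

## III. Main Results

Each upper bound uses two of the following conditions.

**Assumption 1.**

- **B1 (Gap).** Every nonzero block has an entry of magnitude at least $t_{\min}\in(0,1]$.
- **B2 (First two steps).** $\Sigma_u,\Sigma_w\succeq\Lambda_{\min}I$ and $\Sigma_u,\Gamma_2\preceq\Lambda_{\max}I$.
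- **B3 (Last step).** $\Lambda_{\min}I\preceq\tilde\Sigma\preceq\Lambda_{\max}I$, and the diagonal entries of $\Gamma_T$ are at most $\Lambda_{\max}$.

We write $\kappa=\Lambda_{\max}/\Lambda_{\min}$. Condition B1 is the gap assumption of [1]. If $T\ge3$ and $\lambda_{\min}(\Sigma_w)$ is bounded below, the eigenvalue assumption of [1] implies both B2 and B3, with adjusted constants. Indeed, $A\Sigma_wA^\top\preceq\Gamma_2\preceq\Gamma_{T-1}$ bounds $\|A\|$, and hence $\Gamma_T$. The incoherence and block-size assumptions of [1] are not needed.

Our first estimator rests on the identities
$$B=\mathbb E\big[x[1]u[0]^\top\big]\Sigma_u^{-1},\qquad A=\mathbb E\big[x[2](x[1]-Bu[0])^\top\big]\Sigma_w^{-1}.\tag{3}$$
Let $\mathcal T$ be the map that sets to zero every block whose entries are all smaller than $t_{\min}/2$ in magnitude. With $h=\lfloor d/2\rfloor$, define
$$\tilde B=\frac1h\sum_{i=1}^h x^{(i)}[1]u^{(i)}[0]^\top\Sigma_u^{-1},\qquad \hat B=\mathcal T(\tilde B),$$
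$$\tilde A=\frac1h\sum_{i=h+1}^{2h}x^{(i)}[2]\big(x^{(i)}[1]-\hat Bu^{(i)}[0]\big)^\top\Sigma_w^{-1},\qquad \hat A=\mathcal T(\tilde A).\tag{4}$$

**Theorem 1 (square-root sample complexity).** *Assume B1 and B2, and let $\rho=\kappa\sqrt{\kappa(\Sigma_u)}$. If*
$$d\ge C\left(\frac{\rho^2\ell}{t_{\min}^2}+\frac{\rho\sqrt{k_{\max}\ell}}{t_{\min}}\right),\tag{5}$$
*then, with probability at least $1-\delta$:*

1. *$\hat\Theta=[\hat A\ \ \hat B]$ has the block support of $\Theta$.*
2. *The element-wise error satisfies*
$$\|\hat\Theta-\Theta\|_\infty\le g:=C\rho\left(1+\sqrt{\frac{k_{\max}}d}\right)\sqrt{\frac\ell d}.$$

When $d\ll k_{\max}$, the rows of $\hat B-B$ can have large Euclidean norm. Their errors are nevertheless centered and spread over many directions, so they only inflate the variance in (4). Only the sparsity of $B$ is used, and $A$ may be dense. Moreover, $\rho$ does not depend on $T$, whereas the factor $\kappa(\tilde\Sigma)$ in [1] can grow exponentially with $T$. If $\Sigma_u=\Sigma_w=I$ and $T\ge3$, one can take $\rho=\|\Gamma_2\|\le\kappa(\tilde\Sigma)$.

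**Corollary 1.** *Suppose that $\Sigma_w$ is diagonal but unknown. Replace it in (4) by the diagonal of*
$$\frac1h\sum_{i=h+1}^{2h}x^{(i)}[1]\big(x^{(i)}[1]-\hat Bu^{(i)}[0]\big)^\top.$$
*Then Theorem 1 holds with error bound $2g(1+\|A\|_\infty)$.*

*Proof.* Apply the proof of Theorem 1 with $x[1]$ and $I$ in place of $x[2]$ and $A$. It shows that the $j$th variance is estimated up to a factor $1+\epsilon_j$ with $|\epsilon_j|\le g$. The new entries are thus $\tilde A_{ij}/(1+\epsilon_j)$. Enlarging the constant in (5) gives $g\le t_{\min}/5$. Zero entries then have estimates of magnitude at most $t_{\min}/4$, and entries of magnitude at least $t_{\min}$ have estimates of magnitude at least $2t_{\min}/3$. The error is at most $(g+g|A_{ij}|)/(1-g)$. ∎

The next theorem shows that both terms of (5) are necessary.

**Theorem 2 (optimality).** *Let $b\ge3$, $\bar k\ge2$, $\bar n=\bar m\ge\bar k+1$, $t_{\min}\le1/2$, $\delta\le1/8$ and $\bar kt_{\min}^2\le b$. Consider the perfectly incoherent systems with $b\times b$ blocks and at most $\bar k$ nonzero blocks per block row that satisfy B1 and*
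$$\Sigma_u=\Sigma_w=I,\qquad A^2=0,\qquad \|A\|,\|B\|\le3.$$
*If an estimator recovers the block support of each such system with probability at least $1-\delta$, then*
$$dT\ge c\left(\frac{\ell_0}{t_{\min}^2}+\frac{\sqrt{k_{\max}\ell_0}}{t_{\min}}\right),\qquad k_{\max}=\bar kb,\quad \ell_0=\log\frac{\lfloor\bar n/(\bar k+1)\rfloor}{\delta}.$$

These systems satisfy B2 and B3 with $\kappa\le100$. The restriction $\bar kt_{\min}^2\le b$ loses only a constant, because the norm bounds allow at most $18b/t_{\min}^2$ nonzero blocks in a block row. If $\bar k\le\sqrt{\bar n}$ and $b$ is polynomial in $\bar n$, then $\ell_0\asymp\ell$. For fixed $T$, Theorems 1 and 2 then match simultaneously in $k_{\max}$, $t_{\min}$, $\delta$ and the dimension.

We now turn to an arbitrary unknown $\Sigma_w$. Like the estimator of [1], our second estimator uses only the last transition of each trajectory. Divide the data by $\sqrt{\Lambda_{\max}}$ and fix a row $\theta^\top$ of $\Theta$. Let $z=z[T-1]$, and let $y$ be the corresponding coordinate of $x[T]$. If block column $j$ has $p_j$ columns, set
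$$\omega_j=\frac{p_j}{k_{\max}}+\frac1{\bar k},\qquad r=\left\lceil\kappa\log\frac{100\kappa}{t_{\min}^2}\right\rceil,\qquad \tau=\frac{t_{\min}^2}{600\kappa^2}.$$

Split the trajectories into $(r+1)^2$ batches of size $h=\lfloor d/(r+1)^2\rfloor$. Given sets of block columns $S_0\subseteq\dots\subseteq S_{l-1}$, let $P_s$ be the coordinate projection onto $S_s$. A *run* starts at $\tilde v_0=0$ and computes $\tilde v_l$ and $\tilde g_l$ by
$$\tilde g_s=\frac1h\sum_{i\in\text{a fresh batch}}z^{(i)}\big(y^{(i)}-\tilde v_s^\top z^{(i)}\big),\qquad \tilde v_{s+1}=\tilde v_s+P_s\tilde g_s.\tag{6}$$
Begin with $S_{-1}=\emptyset$. For $l=0,\dots,r-1$, perform two new runs, with outputs $\tilde g_l$ and $\tilde g_l'$, and set
$$S_l=S_{l-1}\cup\big\{j:\langle\tilde g_{l,j},\tilde g'_{l,j}\rangle\ge\tau\omega_j\big\},$$
where the subscript $j$ denotes restriction to block column $j$. One last run gives $\tilde v_r$, the estimate of $\theta$. Stack these estimates over all rows and apply $\mathcal T$. This takes $O(dn(n+m))$ operations.

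**Theorem 3 (unknown covariance).** *Assume B1 and B3, and let $\alpha=1/(2r+2)$. If*
$$d\ge\frac{C\kappa^2r^5}{t_{\min}^2}\Big(\bar k\ell+(\bar k\ell)^\alpha k_{\max}^{1-\alpha}\Big),\tag{7}$$
*then, with probability at least $1-\delta$:*

1. *The estimate has the block support of $\Theta$.*
2. *If also $d\ge C(k_{\max}+\ell)$, least squares on the recovered support has element-wise error at most $C\sqrt{\kappa\ell/d}$.*

The last theorem shows that an exponent close to one cannot be avoided in this setting.

**Theorem 4 (cost of an unknown covariance).** *Let $q\ge1$ and $b\ge q+1$ be integers, and let $t_{\min}\le9^{-(q+1)}$. Consider the perfectly incoherent systems with four state groups of size $b$ and $\bar k=2$ that satisfy B1 and*
$$B=0,\qquad A^2=0,\qquad \Sigma_u=I,\qquad I\preceq\Sigma_w\preceq\Gamma_t\preceq5I\quad(t\ge1).$$
*If an estimator that is not given $\Sigma_w$ recovers the block support of each such system with probability at least $3/4$, then*
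$$dT>10^{-3}\lfloor(b-1)/q\rfloor^{q/(q+1)}.$$

In particular, no method that is uninformed about $\Sigma_w$ can attain (2) for all well-conditioned $\Sigma_w$.

## IV. Proofs

We use two standard tail bounds [21], [22]. For $L>0$, each of the events
$$\pm(\chi_h^2-h)>2\sqrt{hL}+2L,\qquad \|N(0,Q)\|>\sqrt{\operatorname{tr}Q}+\sqrt{2L\|Q\|}\tag{8}$$
has probability at most $e^{-L}$. Three lemmas precede the proofs of the theorems.

**Lemma 1.** *Let $(z,y)$ be centered and jointly Gaussian, with $\operatorname{Cov}z\preceq I$ and $y$ a scalar of variance at most $R^2$. Let $\xi$ be the average of $h$ independent copies of $zy-\mathbb E[zy]$. Fix a matrix $M$ with $\|M\|\le1$ and rank at most $q$. If $1\le L\le h$, then, with probability at least $1-3e^{-L}$,*
$$\|M\xi\|\le CR\sqrt{(q+L)/h}.$$

*Proof.* By scaling, assume that $y$ has variance one. Write $z=ay+z^\perp$, where $z^\perp$ is independent of $y$, $\|a\|\le1$ and $\operatorname{Cov}z^\perp\preceq I$. If $Y$ collects the samples of $y$, then
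$$\xi=a\big(\|Y\|^2/h-1\big)+(\|Y\|/h)\,\zeta,$$
where $\zeta\sim N(0,\operatorname{Cov}z^\perp)$. Apply (8) to $\|Y\|^2$ and to $M\zeta$. ∎

**Lemma 2.** *Let $(x,v)\in\mathbb R^n\times\mathbb R^m$ be centered and jointly Gaussian, with $\operatorname{Cov}x\preceq I$ and $\operatorname{Cov}v\preceq I$. Let the rows of $(X,V)$ be $h$ independent copies. Let $\mathcal M$ be a zero-one matrix with at most $k$ ones per row, and put*
$$\Delta=\mathcal M\circ\big(X^\top V/h-\mathbb E[xv^\top]\big).$$
*For fixed unit vectors $a,a'$ and $\max\{1,\log m\}\le L\le h$, with probability at least $1-2e^{-L}$,*
$$\|\Delta^\top a\|\le C\sqrt{(k+L)/h},\qquad |a^\top\Delta a'|\le C\sqrt{L/h}.$$

*Proof.* Let $F(X,V)=\mathcal M\circ(X^\top V)/h$, and let $(X',V')$ be an independent copy of $(X,V)$. The pairs $(X_\pm,V_\pm)=(X\pm X',V\pm V')/\sqrt2$ are again two independent copies, and
$$F(X,V)-F(X',V')=F(X_+,V_-)+F(X_-,V_+).$$
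Put $p=2L$. By Jensen's inequality, the $L^p$ norm of any seminorm of $\Delta$ is at most twice that of the same seminorm of $F(X,V')$.

Let $a_l=a\circ\mathcal M_{:,l}$, so that $\|a_l\|\le1$ and $\sum_l\|a_l\|^2\le k$. Given $X$, the vector $F(X,V')^\top a$ is centered Gaussian with covariance $h^{-2}G\circ\operatorname{Cov}v$, where $G$ is the Gram matrix of the vectors $Xa_l$. By the Schur product theorem, this covariance is at most $h^{-2}\operatorname{diag}(\|Xa_l\|^2)$.

By (8), $\|Xa_l\|$ has $L^p$ norm at most $C\sqrt h\|a_l\|$. Minkowski's inequality then bounds the $L^p$ norm of $(\sum_l\|Xa_l\|^2)^{1/2}$ by $C\sqrt{hk}$. The $L^p$ norm of $\max_l\|Xa_l\|$ is at most $Cm^{1/p}\sqrt h\le C\sqrt h$. Applying (8) conditionally on $X$, the $L^p$ norms of $\|\Delta^\top a\|$ and $|a^\top\Delta a'|$ are at most $C\sqrt{(k+p)/h}$ and $C\sqrt{p/h}$. Markov's inequality completes the proof. ∎

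The third lemma is a special case of the channel comparison in [19]. We include a proof.

**Lemma 3.** *Let $H$, $R$ and finitely many signs $s_i\in\{\pm1\}$ have any joint law. Let $Y_i=\mu_is_i+N(0,1)$, with independent noises. Let $\tilde Y_i$ independently reveal $s_i$ with probability $\eta_i\ge\min\{1,\mu_i^2\}$ and be erased otherwise. Then $I(H;R,Y)\le I(H;R,\tilde Y)$.*

*Proof.* Replace one channel at a time, absorbing the other outputs into $R$. It then suffices to treat a single channel. The case $\eta=1$ is data processing, so assume $\eta\ge\mu^2$.

Let $P,Q$ be the densities of $N(\pm\mu,1)$. When $\mathbb P(s=1)=p$, let $\phi(p)=I(s;Y)$ and let $\mathsf h(p)$ be the entropy of $s$. By the Cauchy–Schwarz inequality,
$$-\phi''(p)=\int\frac{(P-Q)^2}{pP+(1-p)Q}\le\frac{\int(\sqrt P-\sqrt Q)^2}{p(1-p)}\le\frac{\mu^2}{p(1-p)}\le-\eta\,\mathsf h''(p).$$
Thus $\eta\mathsf h-\phi$ is concave. Jensen's inequality for $p=\mathbb P(s=1\mid H,R)$, conditionally on $R$, gives
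$$I(H;Y\mid R)\le\eta I(H;s\mid R)=I(H;\tilde Y\mid R).\qquad∎$$

### A. Proof of Theorem 1

Let $L=\log(20(n+m)^2/\delta)\le C\ell$. Condition (5) ensures that $h\ge L$. Put $\nu^2=\Lambda_{\max}/\lambda_{\min}(\Sigma_u)$.

*Step 1: The support of $B$.* By (3) and Lemma 1,
$$\|\tilde B-B\|_\infty\le C\nu\sqrt{L/h}\le C\rho\sqrt{L/h}<t_{\min}/2.$$
On this event, $\hat B=B+\Delta$, where $\Delta=\mathcal M\circ(\tilde B-B)$ and $\mathcal M$ is the deterministic indicator of the nonzero blocks of $B$. It therefore suffices to analyze (4) with $B+\Delta$ in place of $\hat B$. We do so without conditioning on this event.

*Step 2: The first half of the data.* Fix $(i,j)$, and let $a=\Sigma_w^{-1}e_j$ and $a'=\mathbb E[x_i[2]u[0]]$. Then $\|a\|\le1/\Lambda_{\min}$ and $\|a'\|^2\le\Lambda_{\max}\|\Sigma_u\|$. Apply Lemma 2 to the rescaled pair $(x[1],\Sigma_u^{-1}u[0])$. Since $\nu\sqrt{\Lambda_{\max}\|\Sigma_u\|}/\Lambda_{\min}=\rho$, we obtain
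$$|a^\top\Delta a'|\le C\rho\sqrt{L/h},\qquad \Lambda_{\max}\|\Sigma_u\|\,\|\Delta^\top a\|^2\le C\rho^2\frac{k_{\max}+L}{h}.\tag{9}$$

*Step 3: The second half of the data.* Condition on the first half. The entry $\tilde A_{ij}$ is an average of $h$ independent copies of $x_i[2]\,\eta$, where
$$\eta=a^\top w[0]-a^\top\Delta u[0].$$
The two factors are jointly Gaussian. By (3), their product has mean $A_{ij}-a^\top\Delta a'$. By (9),
$$\operatorname{Var}(x_i[2])\operatorname{Var}(\eta)\le\kappa+\Lambda_{\max}\|\Sigma_u\|\,\|\Delta^\top a\|^2\le C\rho^2(1+k_{\max}/h).$$
Lemma 1 and the first bound in (9) now give $|\tilde A_{ij}-A_{ij}|\le g$.

Over all entries, the total failure probability is at most $8(n+m)^2e^{-L}\le\delta/2$. Finally, (5) implies $g<t_{\min}/2$, so $\mathcal T$ removes exactly the zero blocks. ∎

### B. Proof of Theorem 2

Call a state group together with its input group an *agent*. Form $M=\lfloor\bar n/(\bar k+1)\rfloor$ noninteracting clusters of $\bar k+1$ agents. Any remaining agents have zero dynamics.

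*Step 1: Reduction to testing.* Suppose that $\mathbb P_0,\dots,\mathbb P_M$ are laws of the data associated with distinct block supports, and that the estimator errs with probability at most $2\delta$ under each. For some $i\ge1$, it outputs support $i$ with $\mathbb P_0$-probability at most $2\delta/M$. Data processing and $\ell_0\ge\log8$ give
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge(1-2\delta)\log\frac M{2\delta}-\log2\ge\frac{\ell_0}6.\tag{10}$$

First let $\mathbb P_0$ correspond to $\Theta=0$. Let $\mathbb P_i$ add to $A$ a single entry $t_{\min}$ between two agents of cluster $i$. The divergence equals $d(T-1)t_{\min}^2/2$, so $dT\ge c\ell_0/t_{\min}^2$.

Set $s=\bar k-1$ and $K=s\lfloor(b-1)/2\rfloor\ge k_{\max}/8$. If $K<2\ell_0$, the bound just proved implies the theorem. Assume from now on that $K\ge2\ell_0$.

*Step 2: Construction.* Name the agents of a cluster $\mathcal V_1,\dots,\mathcal V_s,\mathcal X,\mathcal Y$. From the inputs of the $\mathcal V_i$, take disjoint subvectors $u,u'\in\mathbb R^K$, with $K/s$ coordinates of each in every $\mathcal V_i$. Let $v\in\mathbb R^K$ be the states in the same positions as $u$. Let $x$ and $y$ be the first states of $\mathcal X$ and $\mathcal Y$. Put
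$$\beta=2t_{\min},\qquad a=\frac{\beta}{1+\beta^2}\in[t_{\min},1/2],\qquad \lambda=\sqrt{1-a\beta/2}.$$
Draw $\varphi\sim N(0,I_K/K)$ once for each cluster, independently. Let $v[t+1]=u[t]+w_v[t]$. A cluster is of one of two types:
$$\begin{aligned}\text{inactive:}\quad&x[t+1]=-\beta\varphi^\top u'[t]+w_x[t],&&y[t+1]=\lambda\varphi^\top v[t]+w_y[t],\\ \text{active:}\quad&x[t+1]=-\beta\varphi^\top u[t]+w_x[t],&&y[t+1]=ax[t]+\varphi^\top v[t]+w_y[t].\end{aligned}$$

To enforce B1, add an entry $t_{\min}$ to each block $(\mathcal X,\mathcal V_i)$ of $B$ and each block $(\mathcal Y,\mathcal V_i)$ of $A$. Place it in a column not used by $u,u',v$, and spread these entries evenly over the $b-1$ unused rows, identically for both types. The added part of each matrix has squared norm at most $\lceil s/(b-1)\rceil t_{\min}^2\le2$. All other coordinates are independent of $(u,u',v,x,y)$, and their law depends on neither the type nor $\varphi$.

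We have $A^2=0$, and $\|A\|,\|B\|\le\sqrt7$ whenever every $\|\varphi\|\le2$. The system is perfectly incoherent for three reasons:

- The current inputs are white and independent of the current states.
- The current state of $\mathcal Y$ is independent of the other current states.
- In an inactive cluster, $\mathcal X$ and the $\mathcal V_i$ are driven by disjoint inputs.

By (8), the system thus belongs to the stated class except with probability $Me^{-K/2}\le\delta$. Let $\mathbb P_0$ have no active cluster, and let $\mathbb P_i$ have only cluster $i$ active, with the vectors $\varphi$ integrated out. The block $(\mathcal Y,\mathcal X)$ of $A$ is nonzero exactly in the active cluster, so (10) applies.

*Step 3: The divergence.* Only cluster $i$ contributes. Reveal $y[T+1]$ as well. The informative data are then the $N=dT$ tuples $(u[t],u'[t],v[t+1],x[t+1],y[t+2])$.

Let $U_j,U_j',V_j\in\mathbb R^N$ collect the $j$th coordinates of $u,u',v$. Their law depends on neither the type nor $\varphi$. Conditionally on them, the $2N$ values of $(x,y)$ are centered Gaussian. The active and inactive covariances are
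$$Q_1=\frac1K\sum_{j=1}^Kf_jf_j^\top+\begin{bmatrix}I&aI\\aI&(1+a^2)I\end{bmatrix},\qquad Q_0=\frac1K\sum_{j=1}^Kf_j'f_j'^\top+I,$$
where $f_j=(-\beta U_j,\ V_j-a\beta U_j)$ and $f_j'=(-\beta U_j',\ \lambda V_j)$.

Corresponding entries of $U_j$ and $V_j$ have variances $1$ and $2$ and covariance $1$. Using $a(1+\beta^2)=\beta$, we get
$$\mathbb EQ_1=\mathbb EQ_0=\operatorname{diag}\big((1+\beta^2)I,\ (3-a\beta)I\big).$$
Hence $Q_1-Q_0$ is an average of $K$ independent centered matrices. The entries of $f_j-f_j'$ are centered Gaussian with standard deviation at most $2\beta$, so
$$\mathbb E\|Q_1-Q_0\|_F^2\le\frac1K\mathbb E\Big[\|f_1-f_1'\|^2\big(\|f_1\|+\|f_1'\|\big)^2\Big]\le\frac{C\beta^2N^2}K.$$
Since $Q_0\succeq I$ and $Q_1\succeq I/4$, bounding the conditional divergence by its symmetrization gives
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\tfrac12\mathbb E\operatorname{tr}\big[Q_0^{-1}(Q_1-Q_0)Q_1^{-1}(Q_1-Q_0)\big]\le\frac{C\beta^2N^2}K.$$
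With (10), this yields $dT\ge c\sqrt{k_{\max}\ell_0}/t_{\min}$. Together with Step 1, the theorem follows. ∎

### C. Proof of Theorem 3

After normalization, $\Sigma=\operatorname{Cov}z$ satisfies $I/\kappa\preceq\Sigma\preceq I$, and $\operatorname{Var}y\le1$. For the selected sets, define the exact version of (6) by
$$v_0=0,\qquad g_s=\Sigma(\theta-v_s),\qquad v_{s+1}=v_s+P_sg_s.$$
Let $F_s=(\theta-v_s)^\top\Sigma(\theta-v_s)$. Expanding the square gives
$$F_0\le1,\qquad F_{s+1}\le F_s-\|P_sg_s\|^2.\tag{11}$$
In particular, $\operatorname{Var}(y-v_s^\top z)\le1$. Put $L=\log(72r^2(n+m)^2/\delta)\le Cr\ell$ and $p=3k_{\max}/\tau$. By (7), $h\ge L$.

*Step 1: Accuracy of one run.* Condition on $S_0,\dots,S_{l-1}$, where $l\le r$, and suppose that each covers at most $p$ coordinates. Let $\epsilon_s=\tilde v_s-v_s$ and $\xi_s=\tilde g_s-\Sigma(\theta-\tilde v_s)$. Because the sets are nested,
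$$\epsilon_{s+1}=P_s(I-\Sigma)P_s\epsilon_s+P_s\xi_s,\qquad \tilde g_l-g_l=\xi_l-\Sigma\epsilon_l.$$
Thus $\epsilon_l$ and $\tilde g_l-g_l$ both have the form $\sum_{s\le l}M_s\xi_s$, with fixed matrices of norm at most one.

Given the earlier batches, Lemma 1 applies to $\xi_s$ with $R=1+\|\epsilon_s\|$. Applied to $P_s\xi_s$, it gives
$$1+\|\epsilon_{s+1}\|\le(1+\|\epsilon_s\|)(1+\chi),\qquad \chi=C\sqrt{(p+L)/h}.$$
Now fix $M$ with $\|M\|\le1$ and rank at most $q$, and apply Lemma 1 to each $MM_s\xi_s$. With $\sigma=Cr(1+\chi)^r/\sqrt h$, each of the bounds
$$\|M(\tilde g_l-g_l)\|\le\sigma\sqrt{q+L},\qquad \|M\epsilon_l\|\le\sigma\sqrt{q+L}\tag{12}$$
fails with probability at most $9re^{-L}$.

*Step 2: The size of $\sigma$.* Let $\nu=\bar kL$, $W=k_{\max}+\nu$ and $h_0=\tau h/r^2$. Condition (7) gives $h_0\ge C_1\nu^\alpha W^{1-\alpha}$, where the absolute constant $C_1$ can be taken as large as needed. Also $\chi^2\le CW/(r^2h_0)$. Treating the cases $\chi\le1/r$ and $\chi>1/r$ separately,
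$$(1+\chi)^{2r}\le e^2\max\{1,CW/h_0\}^r\le e^2(W/\nu)^{\alpha r}.$$
Since $\alpha(r+1)=1/2$, it follows that
$$\sigma^2\sqrt{\nu W}\le\frac{C\tau}{C_1}(W/\nu)^{\alpha(r+1)-1/2}\le\frac\tau{24}.\tag{13}$$

*Step 3: Selection.* Write $\Delta=\tilde g_{l,j}-g_{l,j}$ and $\Delta'=\tilde g'_{l,j}-g_{l,j}$. Apply (12) to $\langle g_{l,j},\Delta\rangle$ and to $\|\Delta\|$. Conditionally on the first run, apply it also to $\langle g_{l,j}+\Delta,\Delta'\rangle$. This gives
$$\begin{aligned}\big|\langle\tilde g_{l,j},\tilde g'_{l,j}\rangle-\|g_{l,j}\|^2\big|&\le\sigma\sqrt{2L}\,\big(2\|g_{l,j}\|+\sigma\sqrt{p_j+L}\big)\\&\le\tfrac12\|g_{l,j}\|^2+6\sigma^2\big(L+\sqrt{p_jL}\big)\\&\le\tfrac12\|g_{l,j}\|^2+\tfrac12\tau\omega_j.\end{aligned}$$
The last line uses (13), $L\le\nu\omega_j$ and $\sqrt{p_jL}\le\omega_j\sqrt{\nu k_{\max}}$.

Consequently, a block added at stage $l$ has $\|g_{l,j}\|^2\ge\tau\omega_j/3$, and a block outside $S_l$ has $\|g_{l,j}\|^2\le3\tau\omega_j$. The first fact and (11) give
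$$\sum_{j\in S_l}\omega_j\le\frac3\tau\sum_{s\le l}\|P_sg_s\|^2\le\frac3\tau.$$
Hence $S_l$ covers at most $p$ coordinates, and the hypothesis of Step 1 holds by induction.

*Step 4: Convergence.* The true support has total weight at most $2$. The part of $g_l$ on the true blocks outside $S_l$ therefore has squared norm at most $6\tau$. The vector $\theta-v_l$ is supported on $S_l$ and the true support, and $\|\theta-v_l\|^2\le\kappa F_l$. Applying the Cauchy–Schwarz inequality to $F_l=\langle\theta-v_l,g_l\rangle$ yields
$$F_l\le\kappa\big(\|P_lg_l\|^2+6\tau\big).$$
By (11), $F_{l+1}\le(1-1/\kappa)F_l+6\tau$. Therefore
$$\|v_r-\theta\|^2\le\kappa e^{-r/\kappa}+6\kappa^2\tau\le t_{\min}^2/50.$$
By (12) and (13), $\|\tilde v_r-v_r\|_\infty\le\sigma\sqrt{2L}\le\sqrt\tau$. Thus $\|\tilde v_r-\theta\|_\infty<t_{\min}/2$. Over all rows, (12) is used at most $4r(n+m)^2$ times, so the first statement fails with probability at most $\delta/2$.

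For the second statement, it suffices to consider least squares on the true support, with design matrix $Z$. A standard Gaussian $d\times k$ matrix has least singular value at least $\sqrt d-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [22]. Hence $Z^\top Z\succeq dI/(4\kappa)$ except with probability $e^{-cd}$. Given such a $Z$, each coordinate of the error is centered Gaussian with variance at most $4\kappa/d$. A union bound finishes the proof. ∎

### D. Proof of Theorem 4

*Step 1: Construction.* Let $K=\lfloor(b-1)/q\rfloor$. The unknown parameters are a uniform sign $H$ and independent uniform vectors $\psi_l^i\in\{\pm K^{-1/2}\}^K$, for $i=1,2,3$ and $1\le l\le q$.

To generate one sample, draw independent standard Gaussian *sources* $f$, $f'$ and $\epsilon_l^i$, for $0\le l<q$. Define
$$\epsilon_q^1=\frac{f+f'}{\sqrt2},\qquad \epsilon_q^2=\frac{f-f'}{\sqrt2},\qquad \epsilon_q^3=\frac{f+Hf'}{\sqrt2}.$$
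With independent noises, set
$$o^i=\epsilon_0^i+N(0,1),\qquad Z_l^i=(\epsilon_{l-1}^i+\epsilon_l^i)\psi_l^i+N(0,I_K).$$
Let $o^0$ be another standard Gaussian and write $Z^i=(Z_1^i,\dots,Z_q^i)$. The regressor has the three groups $(o^1,Z^1)$, $(o^2,Z^2)$ and $(o^0,Z^3)$. The response is $y=o^3+o^0$.

Fix the parameters, and suppose that $H=1$. Group 2 is then independent of everything else, as is the component of each $Z_l^i$ orthogonal to $\psi_l^i$. Put $\pi_l^i=\langle\psi_l^i,Z_l^i\rangle$. The $2q+2$ variables
$$o^1,\ \pi_1^1,\dots,\pi_q^1,\ \pi_q^3,\dots,\pi_1^3,\ o^3$$
have a tridiagonal covariance $G$ with diagonal $(2,3,\dots,3,2)$ and off-diagonal entries $1$. It satisfies $I\preceq G\preceq5I$. The off-diagonal corner entry of $G^{-1}$ has magnitude $1/\det G\ge9^{-(q+1)}$, and the diagonal entries of $G^{-1}$ are at most one.

In the regression of $y$ on the three groups, the coefficient of $o^1$ thus has magnitude at least $t_{\min}$. The coefficient of $o^0$ is one, and those of group 2 vanish. If $H=-1$, groups 1 and 2 exchange roles. The residual variance lies in $[1,2]$ and does not depend on the parameters.

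Now define the system. State groups 1–3 have zero block rows, and their disturbance has the law of the regressor. The first state of group 4 follows the regression of $y$ on the previous state. Unused coordinates are independent standard noise. Group 4 is independent of the other groups at equal times. The system therefore belongs to the stated class, and its block support determines $H$. Its trajectories can be simulated, without knowing the parameters, from $N=dT$ samples as above.

*Step 2: An erasure model.* Reveal the magnitudes of all sources and the signs of all $\epsilon_0^i$. The variables $o^i$ then carry no further information.

Each coordinate of $Z_l^i$ is a sum of at most three source terms and unit noise. Reveal each term separately, with independent noise of variance $1/3$. The original coordinate can be simulated from these observations.

Form a bipartite graph with one vertex for each source in each sample, one vertex for each coordinate of each $\psi_l^i$, and one edge for each term. Source vertices have degree at most $3K$, and coordinate vertices have degree at most $3N$. Each edge is a Gaussian channel whose input, up to a known sign, is the product of the signs of its endpoints. On the edges between an $f'$ and a coordinate of $\psi_q^3$, the input is also multiplied by $H$. Call these edges *twisted*.

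An edge at a source of magnitude $|\epsilon|$ has $\mu^2\le3\epsilon^2/K$. Apply Lemma 3 conditionally on the magnitudes. The information about $H$ can only increase if each edge is independently *open* with probability $\min\{1,3\epsilon^2/K\}$, and exactly the open edges reveal their inputs.

*Step 3: Percolation.* Let $\mathcal E$ be the event that some $f'$ vertex lies on an open cycle or is joined by an open path to some $\epsilon_0^i$ vertex.

Outside $\mathcal E$, every open twisted edge is a bridge of the open graph, in a component with no revealed sign. Flipping all signs on one side of this bridge changes the input of that open edge only. Do this for every open twisted edge, and flip $H$. This bijection preserves the uniform law of the signs and all observations. Hence the information about $H$ is at most $\mathbb P(\mathcal E)\log2$.

A standard Gaussian has fourth moment $3$. A given path from a source, or a given cycle, with $2j$ edges is therefore open with probability at most $(27/K^2)^j$. At most $(9KN)^j$ such paths start at a given source, and at most $(9KN)^j$ such cycles contain an $f'$ vertex. A path from an $\epsilon_0^i$ to an $f'$ has at least $2q$ edges. With $\zeta=243N/K$, we get
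$$\mathbb P(\mathcal E)\le3N\zeta^q+\sum_{j\ge2}\zeta^j.$$
If $N\le10^{-3}K^{q/(q+1)}$, the right-hand side is less than $0.08$. By Fano's inequality, recovering $H$ with probability $3/4$ requires information greater than $0.18\log2$. This is a contradiction. ∎

## V. Case Study: Multi-Agent Networks

We compare the guarantees analytically on a network of the kind considered in [1]. Each of $\bar n$ agents has $b$ states, $b$ inputs and a bounded number of neighbors. Thus $k_{\max}\asymp b$ and $D=b^2$. Fix $T$, $\kappa$, $t_{\min}$ and $\delta$, and let $b$ be at most polynomial in $\bar n$.

| Method | Additional requirement | Order of $d$ |
|---|---|---|
| Block-regularized estimator [1] | mutual incoherence | $b^5+b^3\log\bar n$ |
| Group-sparse regression [8], [9] | none | $b+\log\bar n$ |
| Theorem 3 | none | $b^{1-\alpha}\log^\alpha\bar n+\log\bar n$ |
| Theorem 1 and Corollary 1 | $\Sigma_u$ known; $\Sigma_w$ known or diagonal | $\sqrt{b\log\bar n}+\log\bar n$ |
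| Lower bound of Theorem 2 | holds even for $\Sigma_u=\Sigma_w=I$ | $\sqrt{b\log\bar n}+\log\bar n$ |

When $b\gg\log\bar n$, the topology of the whole network can be recovered from far fewer trajectories than a single agent has states.

## VI. Conclusion

For well-conditioned systems started at rest and observed over a fixed horizon, we determined the sample complexity of exact block-support recovery up to constant factors. It grows with the square root of the row sparsity when the disturbance covariance is known or diagonal, and mutual incoherence does not affect it. For an arbitrary unknown covariance, the dependence on the block size remains sublinear, with an exponent that tends to one as the gap shrinks. Our upper bounds count trajectories, while our lower bounds count transitions. The optimal dependence on a growing horizon remains open, as does the optimal dependence on $\kappa$.

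## References

[1] S. Fattahi and S. Sojoudi, "Sample complexity of sparse system identification problem," arXiv:1803.07753.

[2] S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, "On the sample complexity of the linear quadratic regulator," arXiv:1710.01688.

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[4] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," *J. Mach. Learn. Res.*, 2024.

[5] J. Bento, M. Ibrahimi, and A. Montanari, "Learning networks of stochastic differential equations," *NeurIPS*, 2010.

[6] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Statist.*, 2015.

[7] S. Fattahi, N. Matni, and S. Sojoudi, "Learning sparse dynamical systems from a single sample trajectory," arXiv:1904.09396.

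[8] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Ann. Statist.*, 2011.

[9] P. Jain, N. Rao, and I. Dhillon, "Structured sparse regression via greedy hard-thresholding," arXiv:1602.06042.

[10] T. T. Cai, A. R. Zhang, and Y. Zhou, "Sparse group Lasso: Optimal sample complexity, convergence rate, and statistical inference," arXiv:1909.09851.

[11] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040.

[12] W. K. Newey and J. M. Robins, "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

[13] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, 2014.

[14] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

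[15] J. Lu, "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875.

[16] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

[17] E. Levina and R. Vershynin, "Partial estimation of covariance matrices," *Probab. Theory Related Fields*, 2012.

[18] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, 2010.

[19] Y. Polyanskiy and Y. Wu, "Application of information-percolation method to reconstruction problems on graphs," arXiv:1806.04195.

[20] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.*, 2020.

[21] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

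[22] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.
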